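# Exact Reserve Thresholds for Price Window Stablecoins against Online Speculators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A price window stablecoin is minted and redeemed at fixed dollar prices, with payment in a volatile backing coin. Molinet and Filos-Ratsikas showed that its reserves are depleted when the tail oscillation of the backing coin exceeds the window, assuming a speculator who always earns a constant fraction of the omniscient profit. We remove this assumption and find the exact threshold. Fix constant fees and any Borel condition on price sequences that is preserved by inserting prices and by small summable perturbations. We determine the share of all backing coins that an online speculator needs in order to deplete the reserves on every sequence meeting the condition. It equals the probability that a martingale geometric Brownian motion passes, in order, through the windows of some such sequence. This yields a closed formula for finite lists of crashes. It also yields two sharp depletion criteria on the boundary left open by the earlier theorem, which contains every backing coin whose price tends to infinity.

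## 1 Introduction

A backed stablecoin keeps its dollar value by promising to exchange tokens for a reserve asset. In a *price window* design, anyone can mint a token for $1+\varepsilon_\alpha$ dollars' worth of a backing coin and redeem one for $1-\varepsilon_\beta$ dollars' worth. The promise confines the market price to a narrow interval. It also lets a speculator mint before the backing coin falls, redeem afterwards, and keep the difference.

Molinet and Filos-Ratsikas (2026) asked when such trades exhaust the reserves. Let $p_t$ be the dollar price of the backing coin, and put

$$L=(1+\varepsilon_\alpha)\liminf\tfrac1{p_t}-(1-\varepsilon_\beta)\limsup\tfrac1{p_t}.$$

Their main theorem rests on a dichotomy: the profit of an omniscient speculator is bounded if $L>0$ and unbounded if $L<0$. In the second case the reserves are depleted by any *sensitive* speculator, meaning one who earns a fixed fraction of the omniscient profit on every price sequence.

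Three questions remain. What can be achieved by a speculator who does not know future prices? How does the answer depend on the size of the reserves? And what happens when $L=0$? The last case matters because a coin with $p_t\to\infty$ has $L=0$, whatever the fees and however often it crashes.

### 1.1 Our Contributions

We address all three questions with one formula. A speculator is *online* if its trades depend only on the prices seen so far. Its *share* is its endowment divided by the sum of its endowment and the reserves. A *volatility condition* is a measurable property of price sequences that survives the insertion of extra prices and small summable perturbations. The inequality $L<0$ is one example, and "the price crashes ten times" is another.

**Informal Theorem.** *With constant fees, the critical share at which an online speculator can guarantee depletion under a volatility condition is the probability that a martingale geometric Brownian motion visits, in order, the windows of some price sequence satisfying the condition.*

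This is Theorem 1 in Section 3. It identifies all volatility conditions under which an online speculator can deplete every finite reserve: they are those for which the probability is zero. The condition $L<0$ is one of them.

Theorem 2 gives two strictly weaker conditions that reach into the case $L=0$. Count the crashes that exceed the fees by a factor of at least $e^h$. A single online speculator depletes every finite reserve in each of the following situations.

- For some $h>0$ there are infinitely many such crashes, and the lower limit of the logarithmic appreciation per crash is below $e^h-1-h$.
- The price does not tend to infinity, and the number of such crashes is not $o(h^{-2})$ as $h\to0$.

Neither the constant $e^h-1-h$ nor the order $h^{-2}$ can be improved. The attack extends to fees that vary with time or with the state of the system.

In Section 4 we evaluate the formula for a finite list of crashes. For example, suppose there are no fees and the coin loses more than half its value ten times, ending below its opening price. An omniscient speculator succeeds with a share of $0.1\%$. The exact share an online speculator needs is about $27.9\%$.

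### 1.2 Related Work

Our model and question come from Molinet and Filos-Ratsikas (2026), who also analyze an explicit speculator facing independent prices from a known distribution. We know of no later strengthening of their theorem. Other theoretical work treats different designs. Klages-Mundt and Minca (2022) study deleveraging in overcollateralized systems. Chepurnoy, Saxena and D'Angelo (2026) bound the reserve that an algorithmic central bank needs after one crash.

The closest mathematical work is in game-theoretic probability. Vovk (2012) proved that, for continuous price paths and frictionless trading with leverage, the superhedging price of a time-superinvariant event is its Wiener measure. That result is the model for Theorem 1. Our setting has arbitrary jumps, fees and no borrowing, and both the class of events and the proof differ. For positive paths with jumps and no fees, Vovk (2011) used a pathwise form of Doob's upcrossing argument to show that a variation index above two can be exploited without bound. The exponent in our second criterion is the same. The upcrossing argument already gives an online attack when $L<0$, so we claim no novelty for that special case. Dubins (1962) and Leike and Hutter (2014) study sharp bounds on rises and upcrossings of nonnegative martingales, and Koolen and Vovk (2014) characterize online guarantees for a single upcrossing.

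With fees, the use of a martingale inside the bid–ask spread goes back to Jouini and Kallal (1995). Dolinsky and Soner (2014) and Bouchard, Deng and Tan (2017) express finite-horizon superhedging prices as suprema over such martingales. For volatility conditions over an infinite horizon, we obtain the value from one explicit process.

Several tools in our proofs are borrowed. Reading a trading strategy from the supporting lines of a concave function is a standard method; see Beiglböck and Nutz (2014). Our reference price is the play operator; see Łochowski and Ghomrasni (2015). Choquet's theorem was applied to game-theoretic probability by Vovk and Shen (2010). The exponential law in Lemma 5 is due to Taylor (1975), and successive Brownian drawdowns were studied by Landriault, Li and Zhang (2015).

## 2 The Model

Time is $T=\{1,2,\dots\}$. The backing coin has an exogenous dollar price $p_t>0$, and we choose its unit so that $p_1=1$. Let $\Omega$ be the set of all such sequences, with the product topology. Logarithms are natural, and $\log^+x=\max\{\log x,0\}$.

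The mechanism has constant fees $\varepsilon_\alpha\ge0$ and $0\le\varepsilon_\beta<1$. Write

$$\alpha=1+\varepsilon_\alpha,\qquad \beta=1-\varepsilon_\beta,\qquad \kappa=\alpha/\beta,\qquad I(p_t)=[\beta/p_t,\ \alpha/p_t].$$

The interval $I(p_t)$ is the price window measured in backing coins. Its upper end is the mint price and its lower end is the redeem price.

### 2.1 Speculators and Reserves

After trading at time $t$, the speculator holds $m_t\ge0$ stablecoins and $n_t\ge0$ backing coins. It starts with $m_0=0$ and $n_0>0$, and

$$n_t=n_{t-1}-\frac{\alpha}{p_t}(m_t-m_{t-1})^++\frac{\beta}{p_t}(m_{t-1}-m_t)^+.\tag{1}$$

The reserves start at $R_0>0$ and equal $R_t=R_0+n_0-n_t$. They are *depleted* if $R_t\le0$ for some $t$. The speculator's *share* is

$$\sigma=\frac{n_0}{n_0+R_0}.$$

Following Molinet and Filos-Ratsikas, we treat the mechanism as $\varepsilon$-stable, for $\varepsilon=\max\{\varepsilon_\alpha,\varepsilon_\beta\}$, as long as it is not depleted. We let (1) run on after depletion. Thus $n_t\to\infty$ means that the speculator depletes every finite reserve.

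**Definition 1 (Online speculator).** A speculator is *online* if each $m_t$ is a Borel function of $p_1,\dots,p_t$, with $m_t,n_t\ge0$ on every price sequence.

### 2.2 Our Scope

Any one price sequence can be written into an online strategy in advance. A meaningful guarantee must therefore use the same strategy on a whole class of sequences. We consider the following classes.

**Definition 2 (Volatility condition).** A Borel set $\mathcal A\subseteq\Omega$ is a *volatility condition* if:

- **(V1)** whenever $p\in\mathcal A$ is a subsequence of $p'\in\Omega$, also $p'\in\mathcal A$;
- **(V2)** for every $p\in\mathcal A$ there is $\eta>0$ such that $\mathcal A$ contains all $p'\in\Omega$ with $\sum_t|\log(p'_t/p_t)|\le\eta$.

Property (V1) says that extra price movements cannot make a sequence less volatile. Property (V2) excludes conditions that depend on prices to infinite precision. The set $\{L<0\}$ has both properties, because insertion can only widen the range of the tail and summable perturbations leave it unchanged.

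Throughout, there is one speculator, it trades only with the mechanism, and quotes are honored for any quantity while reserves last. Fees are constant except in Corollary 1.

## 3 General Results

### 3.1 Intuition for the Attack

Suppose some martingale lies in the window at every timestep. Valued at that martingale, the speculator's wealth cannot grow in expectation. A speculator with share $\sigma$ then collects all the coins with probability at most $\sigma$.

Among martingales, a continuous one is best placed to satisfy a volatility condition, since replacing a jump by a continuous path only inserts prices. The same observation shows that the probability of eventually satisfying the condition is a concave function of the martingale's next value. The speculator holds a portfolio whose value is a tangent line to this function. By concavity, it mints only when that value falls and redeems only when it rises. It can therefore absorb the fees by following a reference price that moves only when an edge of the window pushes it.

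### 3.2 Defining the Brownian Benchmark

Let $B$ be a standard Brownian motion, and set

$$Z_u=\alpha\,e^{B_u-u/2},\qquad u\ge0.$$

This is a positive martingale that starts at the opening mint price and tends to zero. It is only a benchmark; we make no probabilistic assumption about actual prices.

**Definition 3 (Threading).** A path $\omega$ *threads* a finite or infinite price sequence $p$ if there are finite times $u_1\le u_2\le\cdots$ with $\omega(u_t)\in I(p_t)$ for all $t$. For Borel $\mathcal A\subseteq\Omega$, let

$$\pi(\mathcal A)=\mathbb P[Z\text{ threads some }p\in\mathcal A].$$

The following is our main result. Appendix A contains its proof, including the measurability of the event above.

**Theorem 1.** *Fix constant fees, and let $\mathcal A$ be a volatility condition.*

1. *If $\sigma>\pi(\mathcal A)$, some online speculator with share $\sigma$ depletes the reserves on every $p\in\mathcal A$. If $\pi(\mathcal A)=0$, then for every $n_0>0$ some online speculator has $n_t\to\infty$ on every $p\in\mathcal A$.*
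2. *For every $\theta\in[0,\pi(\mathcal A))$ there is a random price sequence with the following property. Against any online speculator with share $\sigma$, with probability at least $\theta-\sigma$, the sequence lies in $\mathcal A$ and the reserves are never depleted.*

*Hence depletion on all of $\mathcal A$ can be guaranteed if $\sigma>\pi(\mathcal A)$, and cannot be guaranteed if $\sigma<\pi(\mathcal A)$. Part 1 holds for every Borel set $\mathcal A$.*

### 3.3 The Boundary $L=0$

For $h>0$, an *$h$-crash* is a pair $s<t$ with $p_s/p_t\ge\kappa e^h$. Minting at $s$ and redeeming at $t$ multiplies a stake by at least $e^h$ after fees. Crashes are *successive* if $s_1<t_1\le s_2<t_2\le\cdots$.

Let $N_t(h)$ be the largest number of successive $h$-crashes up to time $t$, and let $N(h)=\sup_tN_t(h)$. Define the *appreciation per crash* by

$$g(h)=\liminf_{t\to\infty}\frac{\log^+p_t}{N_t(h)}\quad\text{if }N(h)=\infty,$$

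and by $g(h)=\infty$ otherwise. The function $g$ is nondecreasing. Finally, put

$$\psi(h)=e^h-1-h.$$

**Theorem 2.** *Fix constant fees and $n_0,R_0>0$.*

1. *There is one online speculator with $n_t\to\infty$ on every $p\in\Omega$ that satisfies at least one of the following:*
   - **(a)** *$g(h)<\psi(h)$ for some $h>0$;*
   - **(b)** *$\liminf p_t<\infty$ and $\limsup_{h\downarrow0}h^2N(h)>0$.*
2. *Every online speculator fails to deplete the reserves on some sequence with $p_t\to\infty$ and $g(h)=\psi(h)$ for all $h>0$.*
3. *Let $f(h)=o(h^{-2})$ as $h\downarrow0$. Every online speculator fails to deplete the reserves on some sequence with $\liminf p_t<\infty$ and $N(h)\ge f(h)$ for all small $h$.*

*The sequences in parts 2 and 3 can be chosen with $L=0$ and with unbounded omniscient profit.*

The proof is in Appendix C.

### 3.4 Interpretation

Suppose $L<0$. Choose $x,y$ with

$$\alpha\liminf\tfrac1{p_t}<x<y<\beta\limsup\tfrac1{p_t}.$$

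The mint price is below $x$ infinitely often, and the redeem price is above $y$ infinitely often. So $\liminf p_t<\infty$, and for $h=\log(y/x)$ we have $N(h)=\infty$ and $g(h)=0$. Both (a) and (b) hold. Theorem 2 therefore contains the depletion result of Molinet and Filos-Ratsikas, since a sensitive speculator has unbounded profit whenever an online one does.

Part 2 shows that *no online speculator is sensitive*. A sensitive one could deplete the reserves on every sequence with unbounded omniscient profit. Azar et al. (2025, Appendix A) give a related impossibility result for competitive trading with fees.

The condition $L>0$ bounds the profit on each sequence, but early crashes can still exhaust a given reserve. Theorem 1 covers such finite events as well. Its second part says that depletion cannot be *guaranteed* below the critical share, even by a speculator who knows the law of the prices. It does not exclude a lucky outcome on a particular sequence.

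The attack also works against mechanisms that adjust their fees. Suppose a mechanism quotes arbitrary redeem and mint prices $0<b_t\le a_t$ in backing coins, chosen by any rule and honored for any quantity. Call $s<t$ an $h$-crash if $b_t\ge e^ha_s$, and replace $p_t$ by $1/b_t$ in the definition of $g$ and in (b).

**Corollary 1.** *For every $n_0>0$, one speculator, who sees only current and past quotes, has $n_t\to\infty$ whenever the quotes satisfy (a) or (b).*

The proof is in Appendix C.3. Under these conditions, a secondary mechanism that only adds a finite total amount to the reserves cannot prevent depletion.

## 4 Case Study: A Coin That Crashes and Recovers

### 4.1 Finitely Many Crashes

A designer may wish to test the reserves against a specified series of crashes. Fix $\lambda_1,\dots,\lambda_k>\kappa$ and $G>0$. Let $\mathcal C$ be the set of $p\in\Omega$ for which there are times $s_1<t_1\le\dots\le s_k<t_k\le r$ with

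$$p_{s_i}/p_{t_i}>\lambda_i\quad(1\le i\le k),\qquad p_r<G.$$

The timing of the crashes and all intermediate prices are unrestricted. The last inequality limits the net appreciation of the coin.

**Theorem 3.** *Fix constant fees, put $\rho_i=\lambda_i/\kappa>1$, and let $E_1,\dots,E_k$ be independent exponential variables of mean one. An online speculator can deplete the reserves on every $p\in\mathcal C$ if and only if*

$$\frac{n_0}{n_0+R_0}\ \ge\ \mathbb E\min\Big\{1,\ \kappa G\prod_{i=1}^k\rho_i\,e^{-(\rho_i-1)E_i}\Big\}.\tag{2}$$

*If all $\rho_i$ equal $\rho$, the right side is*

$$\mathbb P[\mathrm{Poisson}(x)\ge k]+\kappa G\,\mathbb P[\mathrm{Poisson}(\rho x)<k],\qquad x=\frac{\log^+(\kappa G\rho^k)}{\rho-1}.\tag{3}$$

The proof is in Appendix D. In particular, the threshold does not depend on the order of the crashes.

**Example 1.** Take no fees, $G=1$ and $\lambda_i=2$. Formula (3) gives the following values, rounded to three decimals.

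| Number of crashes $k$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Exact online share | 0.750 | 0.639 | 0.447 | 0.279 |
| Share $2^{-k}$, sufficient with omniscience | 0.500 | 0.250 | 0.031 | 0.001 |

### 4.2 Log-Normal Returns

**Example 2.** Let the returns $\log(p_{t+1}/p_t)$ be independent and normal, with mean $\mu>0$ and variance $v>0$. Then $p_t\to\infty$ and $L=0$ almost surely.

Suppose first that $\mu<v/2$. Cut time into blocks of a large length $r$, and put $h=\mu r-\log\kappa$. Each block is independently an $h$-crash with probability

$$\phi_r=\mathbb P\big[\mathcal N(0,1)\le-2\mu\sqrt{r/v}\,\big]=e^{-(2\mu^2/v+o(1))r}.$$

By the strong law, $g(h)\le\mu r/\phi_r$ almost surely. Also $\psi(h)=e^{(\mu+o(1))r}$. Since $2\mu^2/v<\mu$, condition (a) holds for large $r$. The speculator of Theorem 2 therefore depletes the reserves almost surely, *for any constant fees*, without knowing $\mu$ or $v$.

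If $\mu\ge v/2$, then $1/p_t$ is a supermartingale lying in the windows. By Lemma 3, no online speculator succeeds with probability above $\sigma$.

Thus (a) locates the exact transition in this model. The value $v/2$ is familiar from growth-optimal investment with fees (Taksar, Klass and Assaf, 1988).

## 5 Future Work

**Deadlines.** Property (V1) prevents a condition from limiting the number of timesteps. Conditions with deadlines would need a different benchmark.

**Computation.** The attack on a general Borel condition uses open sets supplied by Choquet's theorem. We make no claim about its running time, and a simple strategy achieving Theorem 2 would be useful.

**Richer mechanisms.** Limits on trading volume, holding fees and reserves made of several coins fall outside our model. With several coins, a jump can be filled in by a continuous martingale in essentially different ways, so a single benchmark may not exist.

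# APPENDIX

## A Proof of the exact threshold

We first approximate Borel sets by open and compact sets. We then construct an attack for open sets and a random price sequence from compact sets.

### A.1 Approximating a Borel condition

Let $\mathcal X$ be the set of continuous paths $\omega:[0,\infty)\to(0,\infty)$ tending to zero, with the topology of uniform convergence. It is a $G_\delta$ subset of a separable Banach space, hence Polish. After discarding a null set, $Z\in\mathcal X$.

The threading relation is closed in $\mathcal X\times\Omega$. Indeed, suppose $(\omega^k,p^k)\to(\omega,p)$ and $\omega^k$ threads $p^k$ at times $u^k_t$. For fixed $t$ and large $k$ we have $\omega(u_t^k)\ge\beta/(2p_t)$, so $(u_t^k)_k$ is bounded. Along a diagonal subsequence all these times converge, and $\omega$ threads $p$ at the limiting times.

For Borel $\mathcal A$, let $H(\mathcal A)$ be the set of paths threading some member of $\mathcal A$. It is the projection of a Borel set, so it is analytic and therefore universally measurable. Thus $\pi(\mathcal A)$ is well defined.

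We use Choquet's capacitability theorem in the following form (Kechris, 1995, Section 30). Let $\gamma$ be a finite nonnegative monotone function on all subsets of a Polish space. Suppose that $\gamma(A_k)\uparrow\gamma(A)$ whenever $A_k\uparrow A$, and that $\gamma(K)=\inf\{\gamma(U):U\supseteq K\text{ open}\}$ for compact $K$. Then $\gamma(A)=\sup\{\gamma(K):K\subseteq A\text{ compact}\}$ for every Borel set $A$.

**Lemma 1.** *For every Borel $\mathcal A\subseteq\Omega$,*

$$\pi(\mathcal A)=\inf_{U\supseteq\mathcal A\text{ open}}\pi(U)=\sup_{K\subseteq\mathcal A\text{ compact}}\pi(K).$$

*Proof.* For any $A\subseteq\Omega$, put $\gamma(A)=\inf\{\pi(U):U\supseteq A\text{ open}\}$. Of the hypotheses of Choquet's theorem, only continuity from below needs proof.

The map $H$ preserves unions, and $H(U\cap V)\subseteq H(U)\cap H(V)$. So $\pi$ is continuous along increasing sequences of open sets, and

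$$\pi(U\cup V)+\pi(U\cap V)\le\pi(U)+\pi(V).$$

Let $A_k\uparrow A$ and $\eta>0$. Choose open $U_k\supseteq A_k$ with $\pi(U_k)\le\gamma(A_k)+\eta2^{-k}$, and put $V_k=U_1\cup\dots\cup U_k$. Since $V_k\cap U_{k+1}\supseteq A_k$,

$$\pi(V_{k+1})\le\pi(V_k)+\pi(U_{k+1})-\gamma(A_k).$$

Induction gives $\pi(V_k)\le\gamma(A_k)+\eta(1-2^{-k})$. Hence $\gamma(A)\le\lim\gamma(A_k)+\eta$, which proves continuity from below.

Now let $K$ be compact, and let $O_k$ be its open $1/k$-neighborhood in a compatible metric. If $\omega$ threads some $p^k\in O_k$ for every $k$, then a subsequence of $(p^k)$ converges to a point of $K$, and $\omega$ threads that point. So $H(O_k)\downarrow H(K)$ and $\gamma(K)=\pi(K)$. Choquet's theorem now gives

$$\pi(\mathcal A)\le\gamma(\mathcal A)=\sup_{K\subseteq\mathcal A}\pi(K)\le\pi(\mathcal A).\qquad\square$$

### A.2 The attack

Define the *reference price* by $z_1=\alpha$, with $z_t$ the point of $I(p_t)$ nearest to $z_{t-1}$. Then

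$$z_t<z_{t-1}\ \Rightarrow\ z_t=\alpha/p_t,\qquad z_t>z_{t-1}\ \Rightarrow\ z_t=\beta/p_t.\tag{4}$$

**Lemma 2.** *Let $U\subseteq\Omega$ be open and let $n_0\ge\pi(U)$. Some online speculator has, on every $p\in U$, $n_t\ge1$ for all large $t$. After time $1$, it mints only when $z_t<z_{t-1}$ and redeems only when $z_t>z_{t-1}$.*

*Proof.* Write $U$ as a countable union of sets $\{p:(p_1,\dots,p_{k_i})\in S_i\}$, with each $S_i\subseteq\{1\}\times(0,\infty)^{k_i-1}$ compact. Call the elements of the sets $S_i$ *targets*. A path threads a member of $U$ exactly when it threads a target, because a threaded target can be extended by repeating its last price.

Let $\mathbf z$ be a finite list of positive numbers and let $x>0$. Form a path by following the list $\mathbf z$ and then $(xe^{B_u-u/2})_{u\ge0}$. Let $W_{\mathbf z}(x)$ be the probability that this path threads a target. As in Definition 3, a position may be used more than once.

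For a fixed list length, a fixed $S_i$ and a bounded time horizon, threading is a closed condition on $(\mathbf z,x,B)$. So $W_{\mathbf z}(x)$ is Borel in $(\mathbf z,x)$ by Fubini's theorem. It has three further properties.

**(W1)** *$W_{\mathbf z}$ is concave.* Let $0<x_-<x<x_+$, and run the continuous part until it leaves $(x_-,x_+)$. If a target is threaded after this initial piece is erased, it is also threaded by the full path. Optional stopping and the strong Markov property give

$$W_{\mathbf z}(x)\ge\frac{x_+-x}{x_+-x_-}W_{\mathbf z}(x_-)+\frac{x-x_-}{x_+-x_-}W_{\mathbf z}(x_+).$$

**(W2)** *We have $W_{\mathbf z,y}\ge W_{\mathbf z}$, with equality at $x=y$, and $W_{\mathbf z,y,y}=W_{\mathbf z,y}$.* Inserting a value cannot destroy a threading, and duplicating an adjacent value changes nothing.

**(W3)** *If $\mathbf z$ itself threads a target, then $W_{\mathbf z}\equiv1$.*

Write $W_t=W_{z_1,\dots,z_t}$. The speculator takes $m_t$ to be the right derivative of $W_t$ at $z_t$. This is a Borel function of $p_1,\dots,p_t$. Put

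$$\nu_t=W_t(z_t)-m_tz_t,\qquad \ell_t(x)=\nu_t+m_tx.$$

By (W1), $\ell_t\ge W_t\ge0$ on $(0,\infty)$. Hence $m_t\ge0$ and $\nu_t\ge0$.

For $t\ge2$, property (W2) gives

$$\ell_t(z_t)=W_{t-1}(z_t)\le\ell_{t-1}(z_t),\qquad \ell_t(z_{t-1})\ge W_{t-1}(z_{t-1})=\ell_{t-1}(z_{t-1}).\tag{5}$$

Subtracting, we get $(m_t-m_{t-1})(z_t-z_{t-1})\le0$. If $z_t=z_{t-1}$, then $W_t=W_{t-1}$ and there is no trade. So trades have the stated directions, and by (4) every trade takes place at the price $z_t$.

We claim that $n_t\ge\nu_t$ for all $t$. By (W2), $W_1(\alpha)=\pi(U)\le n_0$, so $n_1=n_0-\alpha m_1\ge\nu_1$. If $n_{t-1}\ge\nu_{t-1}$, then (5) gives

$$n_t=n_{t-1}+(m_{t-1}-m_t)z_t\ge\ell_{t-1}(z_t)-m_tz_t\ge\nu_t.$$

In particular, $n_t\ge0$ on every sequence.

Finally, if $p\in U$, some prefix of $p$ is a target. Since $z_s\in I(p_s)$ for all $s$, the list $(z_1,\dots,z_t)$ threads this target for all large $t$. Then $W_t\equiv1$ by (W3), and $n_t\ge\nu_t=1$. $\square$

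### A.3 Prices on which the reserves survive

**Lemma 3.** *Let $(P_t)$ be an adapted random element of $\Omega$, and let $(Y_t)$ be a supermartingale with $Y_t\in I(P_t)$. An online speculator with share $\sigma$ depletes the reserves with probability at most $\sigma$.*

*Proof.* Put $X_t=n_t+m_tY_t$. Because $Y_t$ lies in the window, (1) gives $X_t\le n_{t-1}+m_{t-1}Y_t$. So $X$ is a nonnegative supermartingale with $X_1\le n_0$. Depletion requires $X_t\ge n_0+R_0$ for some $t$. The maximal inequality bounds the probability of this event by $\sigma$. $\square$

The sequence that $Z$ threads may depend on the whole future of $Z$, and its threading times may accumulate. The next lemma replaces it by a sequence produced at stopping times.

**Lemma 4.** *Let $\mathcal A$ be a volatility condition and let $0\le\theta<\pi(\mathcal A)$. There are finite stopping times $0=v_1\le v_2\le\cdots$ and a random $P\in\Omega$, with $P_j$ determined by time $v_j$, such that $Z_{v_j}\in I(P_j)$ for all $j$ and $\mathbb P[P\in\mathcal A]>\theta$.*

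*Proof.* By Lemma 1, choose a compact $K\subseteq\mathcal A$ with $\pi(K)>\theta$. Let $\tau_k$ be the first time $u$ at which $Z|_{[0,u]}$ threads $(p_1,\dots,p_k)$ for some $p\in K$. By compactness, this first time is attained when finite, and $\{\tau_k\le u\}$ is a closed condition on $Z|_{[0,u]}$. So $0=\tau_1\le\tau_2\le\cdots$ are stopping times. Put $\tau=\sup_k\tau_k$.

*Step 1: a thread that ends by time $\tau$.* If $Z\in H(K)$, then all $\tau_k$ are finite, and $Z$ threads some $p\in K$ at finite times satisfying

$$\tau_t\le u_t\le\tau.\tag{6}$$

The lower bound holds for every such thread, and the upper bound is automatic if $\tau=\infty$. If $\tau<\infty$, choose for each $k$ a member of $K$ whose first $k$ entries are threaded within $[0,\tau]$. A diagonal limit of these sequences and their times satisfies (6).

*Step 2: the construction.* Fix $\eta>0$ and put $\delta_k=\eta2^{-k}$. Choose a finite set $C_k\subseteq[\beta,\alpha]$ that is $\delta_k$-dense on the logarithmic scale. Start a sequence $P^\eta$ with the price $1$ at time $0$. Then run the following stage for each $k=1,2,\dots$ with $\tau_k<\infty$.

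> **Stage $k$.** Inspect $Z$ at time $\tau_k$. Inspect it again whenever $\log Z$ has moved by $\delta_k$ since the previous inspection, provided this happens strictly before $\tau_{k+1}$. At each inspection time $u$, append $k$ copies of the block $(c/Z_u)_{c\in C_k}$.

If $\tau_{k+1}<\infty$, stage $k$ has finitely many inspections by uniform continuity. Otherwise it has infinitely many, since $\log Z\to-\infty$. In either case the full sequence $P^\eta$ is infinite.

An inspection in stage $k$ is followed by one at the earlier of the next exit time and $\tau_{k+1}$. By induction, the time $v_j$ at which $P_j^\eta$ is appended is a finite stopping time, and $P_j^\eta$ is determined by then. Since $C_k\subseteq[\beta,\alpha]$, we have $Z_{v_j}\in I(P_j^\eta)$.

*Step 3: an approximate subsequence.* Suppose $Z\in H(K)$, and take $p$ and $(u_t)$ from Step 1. They do not depend on $\eta$. Assign an inspection to each $t\ge2$, in increasing order of $t$, as follows.

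- If $u_t<\tau$, let $k$ satisfy $\tau_k\le u_t<\tau_{k+1}$. By (6), $k\ge t$. Assign the last inspection of stage $k$ at or before $u_t$.
- If $u_t=\tau$, assign the first inspection of a stage $k\ge t$ that is later than all stages already used and satisfies $|\log(Z_{\tau_k}/Z_\tau)|\le\delta_t$. Such a stage exists because $\tau_k\to\tau<\infty$.

The assignment is nondecreasing in the order of the inspections. In both cases, the assigned time $u$ satisfies $|\log(Z_u/Z_{u_t})|\le\delta_t$.

Since $p_tZ_{u_t}\in[\beta,\alpha]$, some $c\in C_k$ is within logarithmic distance $\delta_k\le\delta_t$ of it. Let $p'_t$ be the entry $c/Z_u$ in the $t$-th copy of the block. This copy exists because $t\le k$. The chosen positions are strictly increasing. With $p'_1=1$, we obtain a subsequence $p'$ of $P^\eta$ such that

$$\sum_t|\log(p'_t/p_t)|\le\sum_{t\ge2}2\delta_t=\eta.$$

By (V2) and (V1), $P^\eta\in\mathcal A$ for all sufficiently small $\eta$. This holds for every path in $H(K)$, so Fatou's lemma gives

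$$\liminf_{r\to\infty}\mathbb P[P^{1/r}\in\mathcal A]\ge\pi(K)>\theta.$$

Take $P=P^{1/r}$ for a large integer $r$. $\square$

### A.4 Proof of Theorem 1

*Part 1.* Suppose $\sigma>\pi(\mathcal A)$. Scale all holdings so that $n_0+R_0=1$ and $n_0=\sigma$. Lemma 1 gives an open $U\supseteq\mathcal A$ with $\pi(U)<\sigma$. The speculator of Lemma 2 depletes the reserves on $U$.

Now suppose $\pi(\mathcal A)=0$ and $n_0>0$. For $k\ge1$, choose an open $U_k\supseteq\mathcal A$ with $\pi(U_k)\le2^{-k}n_0$. Run the strategy of Lemma 2 for $U_k$ in an account with endowment $2^{-k}n_0$.

Valued at the reference price, each account grows at step $t$ by a factor of at most $\max\{1,z_t/z_{t-1}\}$. So the sums of the holdings are finite at every time. All accounts trade in the same direction, so the sums satisfy (1). On $\mathcal A$, each account eventually holds at least one backing coin forever. Hence the total tends to infinity. Neither (V1) nor (V2) was used.

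*Part 2.* Take $P$ and $(v_j)$ from Lemma 4. By optional sampling, $(Z_{v_j})$ is a supermartingale. By Lemma 3, depletion has probability at most $\sigma$, while $\mathbb P[P\in\mathcal A]>\theta$. $\square$

## B Rises of the benchmark

An *$h$-rise* of $Z$ is a pair $u<v$ with $Z_v\ge e^hZ_u$. Let $M_{[a,b]}(h)$ be the largest number of successive $h$-rises in $[a,b]$. This number is attained greedily, by completing each rise as early as possible.

Rises correspond to crashes in both directions.

**(R1)** If $Z$ threads $p$ at times $(u_t)$ and $(s,t)$ is an $h$-crash, then $(u_s,u_t)$ is an $h$-rise. Indeed, $Z_{u_t}/Z_{u_s}\ge(\beta/p_t)/(\alpha/p_s)\ge e^h$.

**(R2)** Given marked times $w_1<w_2<\cdots$, the path $Z$ threads the sequence

$$1,\ \ \beta/Z_{w_1},\ \alpha/Z_{w_1},\ \ \beta/Z_{w_2},\ \alpha/Z_{w_2},\ \dots\tag{7}$$

An $h$-rise $(u,v)$ with marked endpoints gives an $h$-crash from the entry $\alpha/Z_u$ to the entry $\beta/Z_v$. Successive rises give successive crashes.

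The next lemma collects classical facts, with short proofs.

**Lemma 5.** *Fix $h>0$, and let $\zeta_k$ be the completion time of the $k$-th greedy $h$-rise.*

1. *The time $\zeta_1$ is almost surely finite, and $Z_{\zeta_1}/Z_0$ has the law of $e^he^{-(e^h-1)E}$, where $E$ is exponential with mean one.*
2. *Almost surely, $-\frac1k\log Z_{\zeta_k}\to\psi(h)$ and $M_{[0,u]}(h)/u\to1/(2\psi(h))$.*
3. *Fix $0\le a<b$ and $c>0$, and put $h_j=c2^{-j}$. Almost surely, $h_j^2M_{[a,b]}(h_j)\to b-a$.*

*Proof.* (1) The unit-time increments of $\log Z$ are independent and identically distributed, and exceed $h$ with positive probability. So $\zeta_1<\infty$.

Let $Y=Z/Z_0$, let $J$ be its running minimum, and let $q>0$. Consider the process

$$J^q+qJ^{q-1}(Y-J),$$

of the type introduced by Azéma and Yor (1979). Since $J$ moves only when $Y=J$, its differential is $qJ^{q-1}\,dY$. Up to $\zeta_1$ it lies between $0$ and $1+q(e^h-1)$. Since $Y_{\zeta_1}=e^hJ_{\zeta_1}$, optional stopping gives

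$$\mathbb E\,J_{\zeta_1}^q=\frac1{1+q(e^h-1)}.$$

So $-\log J_{\zeta_1}$ is exponential with mean $e^h-1$.

(2) By the strong Markov property and part 1, the increments of $-\log Z_{\zeta_k}$ are independent and identically distributed with mean $\psi(h)$. This gives the first limit. Since $\zeta_k\to\infty$ and $-\frac1u\log Z_u\to\frac12$, we get $\zeta_k/k\to2\psi(h)$. This gives the second.

(3) By Girsanov's theorem, we may replace the increments of $\log Z$ on $[a,b]$ by those of a standard Brownian motion. By Lévy's identity, its height above its running minimum is a reflected Brownian motion. The times between greedy completions are therefore independent copies of $h_j^2\xi$, where $\xi$ is the exit time of Brownian motion from $(-1,1)$. This variable has mean one and finite variance.

For fixed $y>0$, the time needed for $\lceil y/h_j^2\rceil$ rises has mean $y+O(4^{-j})$ and variance $O(4^{-j})$. By Chebyshev's inequality and the Borel–Cantelli lemma, it tends to $y$ almost surely. Apply this to all rational $y$ on either side of $b-a$. $\square$

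## C Proofs for the boundary case

### C.1 Proof of Theorem 2, part 1

By monotonicity of $g$ and continuity of $\psi$, it suffices to test (a) at rational $h$. By monotonicity of $N$, it suffices to test (b) along $h=2^{-j}$. So both conditions define Borel sets. By Theorem 1, it is enough to show that $Z$ almost surely threads no sequence satisfying either one.

Fix a path for which $-\frac1u\log Z_u\to\frac12$ and parts 2 and 3 of Lemma 5 hold for all rational parameters. Suppose it threads $p$ at times $(u_t)$.

*Condition (a) fails.* Let $h$ be rational. If $N(h)<\infty$, then $g(h)=\infty$. Otherwise, (R1) gives $N_t(h)\le M_{[0,u_t]}(h)$, so $u_t\to\infty$. Moreover,

$$\log p_t\ge\log\beta-\log Z_{u_t}=(\tfrac12+o(1))\,u_t.$$

Lemma 5(2) now gives $g(h)\ge\psi(h)$.

*Condition (b) fails.* Suppose $\liminf p_t<\infty$. Since $Z_{u_t}\ge\beta/p_t$ and $Z$ tends to zero, the nondecreasing sequence $(u_t)$ is bounded and hence converges. So there are arbitrarily short rational intervals $[a,b]$ that contain $u_t$ for all $t$ beyond some $t_0$. By (R1),

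$$N(2^{-j})\le t_0+M_{[a,b]}(2^{-j}).$$

Lemma 5(3) gives $\limsup_j4^{-j}N(2^{-j})\le b-a$. Since $b-a$ can be made arbitrarily small, $h^2N(h)\to0$. $\square$

### C.2 Proof of Theorem 2, parts 2 and 3

**Lemma 6.** *Let $\mathcal A$ be a volatility condition with $\pi(\mathcal A)=1$, and let $n_0,R_0>0$. Every online speculator fails to deplete the reserves on some $p\in\mathcal A$ that satisfies neither (a) nor (b).*

*Proof.* Let $(m_t,n_t)$ be the given speculator. Let $(m'_t,n'_t)$ be the speculator of part 1, with endowment $R_0/2$. The cost of a trade in (1) is subadditive. So the speculator who starts with $n_0+R_0/2$ and holds $m_t+m'_t$ stablecoins has at least $n_t+n'_t$ backing coins.

Against reserves $R_0/2$, this combined speculator has a share below one. By Theorem 1, there is $p\in\mathcal A$ on which $n_t+n'_t<n_0+R_0$ for all $t$. On this sequence the given speculator does not deplete $R_0$. Also $n'_t$ is bounded, so neither (a) nor (b) holds. $\square$

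*Proof of part 2.* Let

$$\mathcal G=\{p:g(h)\le\psi(h)\text{ for all }h>0\}.$$

It suffices to test rational $h$, so $\mathcal G$ is Borel. Inserting prices cannot increase $g$, which gives (V1).

For (V2), suppose $\log(p'_t/p_t)\to0$ and $h<h'$. Every sufficiently late $h'$-crash of $p$ is an $h$-crash of $p'$. Hence $g_{p'}(h)\le g_p(h')$. Letting $h'\downarrow h$ shows that $p\in\mathcal G$ implies $p'\in\mathcal G$.

Next we show that $\pi(\mathcal G)=1$. Enumerate the positive rationals as $h_1,h_2,\dots$. For each $i$, mark the endpoints of the greedy $h_i$-rises that begin after time $i$. Each bounded interval contains finitely many marked times, so we can form the sequence (7).

Fix $i$, and let $t$ be the position of the entry $\beta/Z_{\zeta_k}$ that ends the $k$-th $h_i$-rise, for large $k$. By (R2) and Lemma 5(2), almost surely,

$$N_t(h_i)\ge k-O(1),\qquad \log p_t=(\psi(h_i)+o(1))\,k.$$

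So $g(h_i)\le\psi(h_i)$ for every $i$, and the threaded sequence lies in $\mathcal G$.

Lemma 6 now gives a sequence on which the reserves survive and $g=\psi$. Since $0<g(h)<\infty$, we have $N(h)=\infty$ and $p_t\to\infty$. Thus $L=0$. An omniscient speculator multiplies its endowment by at least $e^{hN_t(h)}$, which is unbounded. $\square$

*Proof of part 3.* For large $j$, put

$$F_j=\max\Big\{2^j,\ \sup_{2^{-j-1}<h\le2^{-j}}f(h)\Big\}.$$

Then $F_j=o(4^j)$. Let $\mathcal D$ be the set of $p$ with $\liminf p_t<\infty$ such that, for every integer $c\ge1$,

$$N(c2^{-j})\ge cF_j\quad\text{for all large }j.\tag{8}$$

Taking $c=1$ shows that members of $\mathcal D$ satisfy $N(h)\ge f(h)$ for small $h$. The set $\mathcal D$ is Borel and satisfies (V1).

For (V2), let $p\in\mathcal D$ and $\sum_t|\log(p'_t/p_t)|\le1$. At most $2^j$ logarithmic prices change by more than $2^{-j}$. Each is an endpoint of at most two crashes in a successive family. So for large $j$,

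$$N_{p'}(c2^{-j})\ge N_p((c+2)2^{-j})-2\cdot2^j\ge cF_j.$$

Also $\liminf p'_t<\infty$, so $p'\in\mathcal D$.

Next we show that $\pi(\mathcal D)=1$. Put $Q_c=[1-2^{-c},1-2^{-c-1}]$. By Lemma 5(3) and $F_j=o(4^j)$, there are almost surely integers $j_1<j_2<\cdots$ with

$$M_{Q_c}(c2^{-j})\ge cF_j\quad\text{for all }j\ge j_c.$$

For each $c$ and each $j\in[j_c,j_{c+1})$, mark the endpoints of $\lceil cF_j\rceil$ successive $c2^{-j}$-rises in $Q_c$. Each $Q_c$ receives finitely many marks, so we can again form (7). The resulting sequence is bounded, because all marks lie in $[0,1]$.

If $j\ge j_c$, then $j\in[j_{c'},j_{c'+1})$ for some $c'\ge c$. Hence

$$N(c2^{-j})\ge N(c'2^{-j})\ge c'F_j\ge cF_j,$$

and the threaded sequence lies in $\mathcal D$.

Lemma 6 gives $p\in\mathcal D$ on which the reserves survive and (b) fails. By (8), $hN(h)\ge c^2$ for $h=c2^{-j}$ and large $j$. So the omniscient profit is unbounded.

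It remains to show that $L=0$. Since (b) fails, $N(h)$ is finite for every $h$. This forces $\inf_tp_t>0$, so $L$ is finite, and Section 3.4 gives $L\ge0$. If $L>0$, no crash could start after some time $t_0$. Then $N(h)\le t_0$ for all $h$, contradicting (8). $\square$

### C.3 Proof of Corollary 1

Put $z_1=a_1$, and let $z_t$ be the point of $[b_t,a_t]$ nearest to $z_{t-1}$. Consider the sequence $\tilde p_t=z_1/z_t$ in the model without fees.

If $b_t\ge e^ha_s$, then $\tilde p_s/\tilde p_t=z_t/z_s\ge e^h$. Also $\tilde p_t\le z_1/b_t$. So if the quotes satisfy (a) or (b), then so does $\tilde p$.

Let $(\tilde m_t,\tilde n_t)$ be the speculator of Theorem 2(1) for zero fees, run on $\tilde p$. Hold $m_t=\tilde m_t/z_1$ stablecoins. That speculator is a sum of strategies from Lemma 2. So it mints only at time $1$ or when $z_t<z_{t-1}$, and then $z_t=a_t$. It redeems only when $z_t>z_{t-1}$, and then $z_t=b_t$. Each real trade thus has the same cash flow as the simulated one, and $n_t=\tilde n_t\to\infty$. $\square$

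## D Proof of the crash formula

*Proof of Theorem 3.* The set $\mathcal C$ is open and satisfies (V1) and (V2). By Lemma 2, scaled so that $n_0+R_0=1$, depletion can be guaranteed if $\sigma\ge\pi(\mathcal C)$. By Theorem 1, it cannot be guaranteed if $\sigma<\pi(\mathcal C)$. It remains to compute $\pi(\mathcal C)$.

The path $Z$ threads a member of $\mathcal C$ exactly when there are times $u_1<v_1\le\dots\le u_k<v_k\le w$ with

$$Z_{v_i}>\rho_iZ_{u_i}\quad(1\le i\le k),\qquad Z_w>\beta/G.\tag{9}$$

Necessity follows as in (R1). For sufficiency, take the prices $1,\ \alpha/Z_{u_1},\ \beta/Z_{v_1},\dots,\alpha/Z_{u_k},\ \beta/Z_{v_k}$, followed by $\beta/Z_w$ forever.

First replace the strict inequalities in (9) by weak ones. The resulting event occurs exactly when $Z$ is at least $\beta/G$ at some time at or after the greedy completion of the $k$ rises. By Lemma 5(1) and the strong Markov property, the value of $Z$ at that completion has the law of

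$$\alpha\prod_{i=1}^k\rho_ie^{-(\rho_i-1)E_i}.$$

A positive continuous martingale that starts at $z$ and tends to zero reaches $[y,\infty)$ with probability $\min\{1,z/y\}$. So the probability of the weak event is the right side of (2).

The strict event is the increasing union, as $\delta\downarrow0$, of the weak events with parameters $\rho_i+\delta$ and $G-\delta$. By dominated convergence, it has the same probability. This proves (2).

If all $\rho_i=\rho$, then $S=\sum_iE_i$ has density $s^{k-1}e^{-s}/(k-1)!$. Almost surely, the minimum in (2) equals one exactly when $S\le x$. Its expectation is therefore

$$\mathbb P[S\le x]+\kappa G\int_x^\infty\frac{\rho^ks^{k-1}e^{-\rho s}}{(k-1)!}\,ds=\mathbb P[S\le x]+\kappa G\,\mathbb P[S>\rho x].$$

Since $\mathbb P[S\le y]=\mathbb P[\mathrm{Poisson}(y)\ge k]$, this is (3). $\square$
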